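\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Separability of Lyapunov Functions Along Time Derivatives:\\ Sharp Thresholds for Generic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability of a monotone system can often be certified by a sum or a maximum of terms that each depend on one state or on one rate of change. We ask how many time derivatives of its own state each term needs when monotonicity is dropped. With $n$ scalar states and $k\geq1$ derivatives, almost every stable linear system has a sum-separable Lyapunov function if and only if $n\leq k^2+3k+1$. For smooth nonlinear systems with Hurwitz linearization, and local Lyapunov functions with $C^2$ terms and positive definite Hessian, the threshold is $n\leq k^2+5k+1$, so nonlinearity helps. Max-separable functions need far more: $n-1$ derivatives suffice for every stable linear system and are necessary on an open set of them. Examples show that the results for sums cannot be extended to all stable linear systems and, in the nonlinear case, cannot be made global even for contractive systems.
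\end{abstract}

\section{Introduction}
A Lyapunov function is \emph{separable} if it is the sum or the maximum of terms that each involve a single agent, so that it can be evaluated from measurements the agents make on themselves. Monotone systems are the standard source of such functions. A stable linear monotone system has one of each type \cite{Rantzer}, and nonlinear versions of this fact are studied in \cite{Dirr,Manchester,Kawano}.

A separable function is \emph{flow separable} if the $i$th term depends on the rate $\dot x_i$ instead of the state $x_i$. Coogan \cite{Coogan16} introduced this notion, motivated by networks in which rates are the more accessible measurement, and constructed such functions for monotone systems that contract a weighted $\ell_1$ or $\ell_\infty$ norm. In \cite{Coogan19}, the $i$th term may depend on both $x_i$ and $\dot x_i$, and the function is then called \emph{agent separable}. In both papers, the hypotheses already yield a function that is separable in the state alone. They therefore leave open whether measuring rates enlarges the class of systems that can be certified.

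In this paper, we drop monotonicity and let the $i$th term depend on $x_i,\dot x_i,\ldots,x_i^{(k)}$. We ask how large the \emph{order} $k$ must be for a system of $n$ scalar agents, and we answer the question exactly for generic systems. Let $k\geq1$. If $n\leq k^2+3k+1$, a generic stable linear system has a quadratic sum-separable Lyapunov function of order $k$. For larger $n$, an open set of stable linear systems has none, even if nonsmooth and local functions are allowed. For smooth nonlinear systems with Hurwitz linearization, and local Lyapunov functions with $C^2$ terms and positive definite Hessian, the threshold moves to $n\leq k^2+5k+1$. For max-separable functions, order $n-1$ is necessary on an open set. Sums and maxima, which play symmetric roles in \cite{Coogan16}, thus require about $\sqrt n$ and $n$ derivatives, respectively. To cover almost all stable linear systems with $100$ agents, a sum needs $9$ derivatives and a maximum needs $99$.

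For quadratic functions, order zero is the classical theory of diagonal stability \cite{BBP}. Higher derivatives have been used in stability analysis without a separability constraint, both derivatives of a candidate function \cite{Butz,Ahmadi} and derivatives of the state \cite{Willems,Ebihara}. The work closest in spirit is the finite-step approach of \cite{GGLW,GW}, which removes the conservatism of small-gain conditions by observing the system over a horizon that depends on its decay. To our knowledge, the number of derivatives needed for separability has not been studied before.

Sections \ref{sec:notation} and \ref{sec:setup} fix notation and definitions. Section \ref{sec:forms} identifies the separable quadratic forms and gives an obstruction to separability. The main results are in Section \ref{sec:main}, and the examples of Section \ref{sec:examples} mark their limits. Section \ref{sec:discussion} compares the results with related work, and Section \ref{sec:conclusions} concludes. One proof is deferred to the appendix.

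\section{Notation}
\label{sec:notation}
We write $e_1,\ldots,e_n$ for the standard basis, $\mathbf 1$ for their sum, and $|\cdot|$ for the Euclidean norm. The real and complex symmetric $n\times n$ matrices are $\Sym^n$ and $\Sym^n_\C$. Orthogonality of matrices refers to $\langle P,Y\rangle=\tr(PY)$, with no conjugation in the complex case.

Let $\Ly_A(P)=A^TP+PA$, so that $\langle \Ly_A(P),X\rangle=\langle P,AX+XA^T\rangle$. A linear system $\dot x=Ax$ is called \emph{stable} if $A$ is Hurwitz. In that case $\Ly_A$ is invertible, $\Ly_A(P)\prec0$ implies $P\succ0$, and
\begin{align}
\label{eq:gram}
AX+XA^T=Y\iff X=-\int_0^\infty e^{tA}Ye^{tA^T}dt.
\end{align}
A property holds for \emph{generic} values of a parameter if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure.

\section{Problem Setup}
\label{sec:setup}
Let $n\geq2$ and consider
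\begin{align}
\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{align}
with flow $\phi(t,x)$. Throughout, $f$ is $C^\infty$, $f(0)=0$, and $A:=\frac{\partial f}{\partial x}(0)$ is Hurwitz. We put $H_i=\nabla^2f_i(0)$ and $H=(H_1,\ldots,H_n)$.

A \emph{local Lyapunov function} is a continuous function $V$ on a neighborhood of the origin that vanishes at the origin, is positive elsewhere, and is nonincreasing along trajectories in that neighborhood. It is \emph{global} if the neighborhood is $\R^n$ and $V$ is radially unbounded and tends to zero along every trajectory.

Time derivatives are regarded as functions of the state: $x_i^{(0)}=x_i$ and $x_i^{(a+1)}=\nabla x_i^{(a)}\cdot f$. The measurement of agent $i$ is
\begin{align}
\pi_i(x)=\big(x_i^{(0)},x_i^{(1)},\ldots,x_i^{(k)}\big)\in\R^{k+1}.
\end{align}

\begin{definition}
A function $V$ is \emph{sum-separable of order $k$}, respectively \emph{max-separable of order $k$}, if
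\begin{align}
V=\sum_{i=1}^nV_i\circ\pi_i,\quad\text{respectively}\quad V=\max_{i}V_i\circ\pi_i,
\end{align}
for continuous real functions $V_i$ of $k+1$ variables, called the \emph{terms} of $V$. A sum-separable local Lyapunov function is \emph{regular} if its terms are $C^2$ near the origin and $\nabla^2V(0)\succ0$.
\end{definition}

As in \cite{Coogan16,Coogan19}, no sign condition is placed on the terms. Order zero is state separability. Order one is agent separability and includes flow separability. A function of order $k$ is also of every higher order.

For a linear system, $V(Ax)$ is a Lyapunov function if and only if $V(x)$ is. Using the derivatives $1,\ldots,k+1$ is therefore equivalent to using the derivatives $0,\ldots,k$, and our linear results also apply when the state itself cannot be measured. In particular, a linear system has a flow separable Lyapunov function exactly when it has a state separable one. Any gain must come from combining derivatives.

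\section{Separable Quadratic Forms}
\label{sec:forms}
For a vector $c$, let
\begin{align}
M_{ab}(A,c)=(A^T)^acc^TA^b+(A^T)^bcc^TA^a.
\end{align}
Define $\Q_k(A,H)\subseteq\Sym^n$ to be the span, over $i=1,\ldots,n$, of the matrices
\begin{align}
\label{eq:gen1}
&M_{ab}(A,e_i),&&0\leq a\leq b\leq k,\\
\label{eq:gen2}
&\Ly_A^b(H_i),&&0\leq b<k.
\end{align}
We also use the Krylov subspaces
\begin{align}
K_i=\spn\{(A^T)^ae_i: 0\leq a\leq k\}.
\end{align}
Note that $Y\perp\Q_k(A,0)$ if and only if the quadratic form $v^TYv$ vanishes on every $K_i$.

\begin{prop}
\label{prop:hess}
The space $\Q_k(A,H)$ is the set of Hessians $\nabla^2V(0)$ of sum-separable functions of order $k$ with $C^2$ terms and $\nabla V(0)=0$. If it contains a matrix $P$ with $\Ly_A(P)\prec0$, then \eqref{eq:sys} has a regular Lyapunov function of order $k$ whose terms are polynomials of degree at most two. If $f$ is linear, then $x^TPx$ is sum-separable of order $k$ with quadratic terms for every $P\in\Q_k(A,0)$.
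\end{prop}

\begin{proof}
Write $x_i^{(a)}=e_i^TA^ax+\frac12x^TH_{i,a}x+O(|x|^3)$. Then $H_{i,0}=0$, and differentiating along $f$ gives
\begin{align}
H_{i,a+1}=\Ly_A(H_{i,a})+\textstyle\sum_j(A^a)_{ij}H_j.
\end{align}
By induction, for $a\geq 1$ the matrix $H_{i,a}$ equals $\Ly_A^{a-1}(H_i)$ plus a combination of the $\Ly_A^b(H_j)$ with $b<a-1$. Hence the $H_{i,a}$ with $a\leq k$ have the same span as \eqref{eq:gen2}. By the chain rule, the Hessian of $V_i\circ\pi_i$ at the origin is a combination of the $M_{ab}(A,e_i)$ and the $H_{i,a}$, so it lies in $\Q_k(A,H)$.

Conversely, for $a,b\leq k$ the functions
\begin{align}
\label{eq:blocks}
x_i^{(a)}x_i^{(b)}\qquad\text{and}\qquad x_i^{(a)}-\textstyle\sum_j(A^a)_{ij}x_j
\end{align}
are sum-separable of order $k$, vanish at the origin together with their gradients, and have Hessians $M_{ab}(A,e_i)$ and $H_{i,a}$ there. Thus every $P\in\Q_k(A,H)$ is the Hessian of a linear combination $V$ of them. This $V$ is smooth, with $V=\frac12x^TPx+O(|x|^3)$ and $\dot V=\frac12x^T\Ly_A(P)x+O(|x|^3)$, which proves the second claim. If $f$ is linear, only the products in \eqref{eq:blocks} are needed, and they are exactly quadratic.
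\end{proof}

The second family in \eqref{eq:blocks} vanishes identically for linear systems. It is the reason nonlinear systems have a different threshold.

The next condition extends the dual test for diagonal stability in \cite{BBP}. For linear systems, it excludes nonsmooth functions as well as quadratic ones.

\begin{prop}
\label{prop:obs}
Suppose that
\begin{align}
\label{eq:obs}
Y:=AX+XA^T\perp\Q_k(A,H)\quad\text{for some }X\succ0.
\end{align}
Then \eqref{eq:sys} has no regular Lyapunov function of order $k$. If $f$ is linear, it has no sum-separable local Lyapunov function of order $k$ at all.
\end{prop}

\begin{proof}
Let $V$ be regular and $P=\nabla^2V(0)$. Then $P\in\Q_k(A,H)$ by Proposition \ref{prop:hess}, and $\dot V\leq0$ gives $\Ly_A(P)\preceq0$. Since $\langle\Ly_A(P),X\rangle=\langle P,Y\rangle=0$ and $X\succ0$, we get $\Ly_A(P)=0$. Hence $P=0$, a contradiction.

Now let $f$ be linear and let $V$ be any sum-separable local Lyapunov function of order $k$. Take a smooth nonincreasing $\theta:\R\to\R$ that has $\theta'(0)<0$ and vanishes on $[\epsilon,\infty)$, and put
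\begin{align*}
\Psi(x)=\theta(\tfrac12x^TX^{-1}x),\qquad \psi(x)=-\theta'(\tfrac12x^TX^{-1}x).
\end{align*}
Here $\epsilon>0$ is so small that trajectories from the support of $\Psi$ stay in the domain of $V$. We have $\psi\geq0$ and $\psi Ax=-AX\nabla\Psi$, so $\dv(\psi Ax)=-\frac12\langle Y,\nabla^2\Psi\rangle$. Let
\begin{align*}
F(t)&=\int V(e^{tA}x)\psi(x)\,dx\\
&=e^{-t\tr A}\int V(x)\psi(e^{-tA}x)\,dx.
\end{align*}
The second expression is differentiable at $t=0$, with
\begin{align}
\label{eq:Fprime}
F'(0)=\frac12\sum_{i=1}^n\int V_i(\pi_i(x))\,\langle Y,\nabla^2\Psi(x)\rangle\,dx.
\end{align}
Fix $i$ and use coordinates $z=Rx$, where the first $p$ rows of $R$ form a basis of $K_i$. Then $V_i\circ\pi_i$ depends only on $z_1,\ldots,z_p$, and
\begin{align*}
\langle Y,\nabla^2\Psi\rangle=\textstyle\sum_{j,l}(RYR^T)_{jl}\,\partial_{z_j}\partial_{z_l}\Psi .
\end{align*}
The coefficients with $j,l\leq p$ vanish by \eqref{eq:obs}. Each remaining summand is the derivative of a compactly supported function along some $z_j$ with $j>p$. Integrating in that variable first shows that the $i$th integral in \eqref{eq:Fprime} is zero. Thus $F(0)-F(t)=o(t)$.

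Let $\Delta_t(x)=V(x)-V(e^{tA}x)$, which is nonnegative on the support of $\psi$ for $t\geq0$. Let $U$ be a forward invariant open ellipsoid about the origin on which $\psi\geq\psi_0>0$. For $0\leq s\leq\tau$, a change of variables, the inclusion $e^{sA}U\subseteq U$, and $\tr A<0$ give
\begin{align}
\int_U\Delta_t(e^{sA}x)\,dx\leq\frac{e^{-\tau\tr A}}{\psi_0}\big(F(0)-F(t)\big).
\end{align}
Take $t=\tau/N$ and sum over $s=0,t,\ldots,(N-1)t$. The left sides telescope to $\int_U\Delta_\tau\,dx$, and the sum of the right sides tends to zero as $N\to\infty$. Hence $V(x)=V(e^{\tau A}x)$ on $U$ for every $\tau>0$. Letting $\tau\to\infty$ gives $V=0$ on $U$, a contradiction.
\end{proof}

It remains to decide when $\Q_k(A,H)$ is all of $\Sym^n$ and when \eqref{eq:obs} holds robustly. We treat linear and nonlinear systems together by setting $h=0$ for the former and $h=k$ for the latter, and
\begin{align}
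d=\tfrac12(k+1)(k+2),\qquad m=d+h.
\end{align}
It is convenient to allow complex data and other bases. For $A\in\C^{n\times n}$ and $w=(c,Q)\in\C^n\times\Sym^n_\C$, let $\F(A,w)$ be the list of the $m$ matrices
\begin{align*}
M_{ab}(A,c)\ \ (0\leq a\leq b\leq k),\qquad \Ly_A^b(Q)\ \ (0\leq b<h).
\end{align*}
A \emph{frame} is a tuple $\mathbf w=(w^1,\ldots,w^n)$, $w^i=(c^i,Q^i)$, in which the $c^i$ form a basis, and $\F(A,\mathbf w)$ is the combined list of $nm$ matrices. For real data and $w^i=(e_i,H_i)$, this list spans $\Q_k(A,0)$ if $h=0$ and $\Q_k(A,H)$ if $h=k$. Finally, for $Y\in\Sym^n_\C$ let
\begin{align}
\Phi_{A,Y}(w)=\big(\langle M,Y\rangle\big)_{M\in\F(A,w)}=\big(\Phi^1(c),\Phi^2(Q)\big),
\end{align}
where $\Phi^1$ consists of $d$ quadratic forms and $\Phi^2$ of $h$ linear forms.

An invertible matrix $R$ acts on these data by
\begin{align}
\label{eq:action}
\begin{aligned}
A&\mapsto RAR^{-1},& c&\mapsto R^{-T}c,\\
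Y&\mapsto RYR^T,& Q&\mapsto R^{-T}QR^{-1},
\end{aligned}
\end{align}
and $X\mapsto RXR^T$. Each member $M$ of $\F$ becomes $R^{-T}MR^{-1}$. The action therefore preserves the rank of $\F$, the value of $\Phi$, and the equation $Y=AX+XA^T$. If $R$ has rows $(c^i)^T$, it sends each $c^i$ to $e_i$.

\begin{prop}
\label{prop:model}
Let $k\geq1$. There are a complex matrix $A$ and a frame $\mathbf w$ with the following properties.
\begin{enumerate}
\item[(a)] If $n<2m$, then $\F(A,\mathbf w)$ spans $\Sym^n_\C$.
\item[(b)] If $n\geq2m$, then $\F(A,\mathbf w)$ is linearly independent, and there is $Y$ such that $\Phi_{A,Y}$ vanishes and has surjective derivative at each $w^i$.
\end{enumerate}
\end{prop}

\begin{proof}
Take indices modulo $n$. Let $E_t$ be the set of unordered pairs $\{j,l\}$ with $j+l=t$, where loops $j=l$ are allowed. The sets $E_t$ partition the entries of a symmetric matrix. The pairs in one $E_t$ are disjoint, at most two of them are loops, and
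\begin{align}
\label{eq:sizes}
\lceil n/2\rceil\leq|E_t|\leq\lfloor n/2\rfloor+1=|E_0|.
\end{align}
Let $A=\diag(\lambda_j)$ and $c^i=(\omega^{ij})_j$, where $\omega$ is a primitive $n$th root of unity. Let $Q^t$ have entries $\eta_{jl}$ on $E_t$ and zeros elsewhere. The $(j,l)$ entry of $M_{ab}(A,c^i)$ is $\omega^{i(j+l)}(\lambda_j^a\lambda_l^b+\lambda_j^b\lambda_l^a)$. Replace these matrices by their discrete Fourier transforms $\frac1n\sum_i\omega^{-it}M_{ab}(A,c^i)$, which is an invertible operation. The list then consists, for each $t$, of $m$ matrices supported on $E_t$. Their entries form the columns of an $|E_t|\times m$ matrix $G_t$ with rows $g(\lambda_j,\lambda_l,\eta_{jl})$, $\{j,l\}\in E_t$, where
\begin{align*}
g(\lambda,\mu,\eta)=\Big((\lambda^a\mu^b+\lambda^b\mu^a)_{a\leq b\leq k},\ \big((\lambda+\mu)^b\eta\big)_{b<h}\Big).
\end{align*}

Any set of at most $m$ rows of $G_t$ is independent for some, and hence for generic, values of the parameters. Indeed, different rows depend on disjoint sets of parameters, so they can be chosen one at a time. Choose the loops first. Their rows begin with $(2,2\lambda_j)$, so two of them can be made independent. The $m$ components of $g$ are linearly independent polynomials, so the values of $g$ span $\C^m$, and each further row can be chosen outside the span of its predecessors. Fix parameters, with all $\eta_{jl}\neq0$, for which all these finitely many sets of rows are independent.

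If $n<2m$, then $|E_t|\leq m$ by \eqref{eq:sizes}. Every $G_t$ has full row rank, which proves (a).

If $n\geq2m$, then $|E_t|\geq m$, every $G_t$ has full column rank, and the list is independent. Moreover $|E_0|\geq m+1$, so every row of $G_0$ is a combination of the others. The left kernel of $G_0$ thus lies in no coordinate hyperplane and contains a vector $(y_{jl})$ with no zero entry. Define $Y$ by $\langle P,Y\rangle=\sum_{\{j,l\}\in E_0}y_{jl}P_{jl}$. Then $Y\perp\F(A,\mathbf w)$, that is, $\Phi_{A,Y}(w^i)=0$ for all $i$. Splitting $G_0=[G'\ G'']$ after its first $d$ columns, we have
\begin{align*}
\Phi^1(c)&=(G')^T(y_{jl}c_jc_l)_{\{j,l\}\in E_0},\\
\Phi^2(Q)&=(G'')^T(y_{jl}Q_{jl}/\eta_{jl})_{\{j,l\}\in E_0}.
\end{align*}
Both $(G')^T$ and $(G'')^T$ are surjective. Since the pairs in $E_0$ are disjoint, $c\mapsto(c_jc_l)_{\{j,l\}\in E_0}$ has surjective derivative wherever $c$ has no zero entry, in particular at each $c^i$. This proves (b).
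\end{proof}

A deficit in dimension does not by itself exclude a Lyapunov function: a stable linear monotone system has a diagonal one. What is needed is a positive definite $X$ in \eqref{eq:obs}. The next result, proved in the appendix, supplies one on an open set as soon as there is any deficit.

\begin{prop}
\label{prop:open}
Let $k\geq1$ and $n\geq2m$. If $h=0$, then \eqref{eq:obs} holds with $H=0$ on a nonempty open set of real Hurwitz matrices $A$. If $h=k$, then \eqref{eq:obs} holds on a nonempty open set of real pairs $(A,H)$ with $A$ Hurwitz.
\end{prop}

\section{The Order of Separability}
\label{sec:main}
We begin with sums.

\begin{thm}
\label{thm:lin}
Let $k\geq1$ and $f(x)=Ax$.
\begin{enumerate}
\item[(a)] If $n\leq k^2+3k+1$, then for generic Hurwitz $A$ every quadratic form is sum-separable of order $k$ with quadratic terms. In particular, there is a global Lyapunov function of this type.
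\item[(b)] If $n>k^2+3k+1$, there is a nonempty open set of Hurwitz $A$ for which no local Lyapunov function is sum-separable of order $k$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:nonlin}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] If $n\leq k^2+5k+1$, then for generic $(A,H)$ with $A$ Hurwitz, every system \eqref{eq:sys} with these Taylor coefficients has a regular local Lyapunov function of order $k$, with polynomial terms of degree at most two.
\item[(b)] If $n>k^2+5k+1$, there is a nonempty open set of $(A,H)$ with $A$ Hurwitz for which no such system has a regular local Lyapunov function of order $k$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:lin} and \ref{thm:nonlin}]
We have $2m=k^2+3k+2$ for $h=0$ and $2m=k^2+5k+2$ for $h=k$. Suppose $n<2m$. By Proposition \ref{prop:model}(a) and \eqref{eq:action}, the list $\F(A,\mathbf w)$ with $w^i=(e_i,H_i)$ spans $\Sym^n_\C$ for some complex $(A,H)$. Hence some minor of size $n(n+1)/2$ of its coefficient matrix is a nonzero polynomial in $(A,H)$. This polynomial has real coefficients, and it does not involve $H$ if $h=0$. At real points where it is nonzero, the list spans $\Sym^n$, and Proposition \ref{prop:hess} gives both parts (a). Both parts (b) follow from Propositions \ref{prop:obs} and \ref{prop:open}.
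\end{proof}

For maxima there is no comparable saving. The same is true of sums with nonnegative terms, under a mild growth condition.

\begin{thm}
\label{thm:max}
\leavevmode
\begin{enumerate}
\item[(a)] Every stable linear system has a max-separable and a sum-separable global Lyapunov function of order $n-1$, both with nonnegative terms. The same holds locally for \eqref{eq:sys} if $(A,e_1^T)$ is observable.
\item[(b)] There is a nonempty open set $\mathcal U$ of Hurwitz matrices such that no system \eqref{eq:sys} with $A\in\mathcal U$ has a max-separable local Lyapunov function of order $n-2$. Nor does it have a sum-separable one of order $n-2$ with nonnegative terms and $V(x)=O(|x|)$ as $x\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For a linear system, $x_i(t)$ solves a scalar linear equation of order $n$ by the Cayley--Hamilton theorem, and the characteristic polynomial is Hurwitz. Hence $\int_0^\infty x_i(t)^2dt$ is a nonnegative quadratic form in $\pi_i(x(0))$. It is nonincreasing along trajectories. The sum and the maximum of these $n$ functions are positive definite and homogeneous, so they are global Lyapunov functions. In the nonlinear case, observability makes $\pi_1$ a local diffeomorphism. Take $V_1(\pi_1(x))=x^TPx$ with $\Ly_A(P)\prec0$, and $V_i=0$ for $i>1$.

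(b) We arrange that each agent is blind to one direction and that these directions nearly coincide. Let $k=n-2$ and $B=-\diag(1,\ldots,n)$. Both $\{B^j\mathbf 1\}_{j=0}^{n-1}$ and $\{e^{jB}\mathbf 1\}_{j=0}^{n-1}$ are Vandermonde bases. Choose $c$ with $c^TB^a\mathbf 1=0$ for $a\leq n-2$ and $c^TB^{n-1}\mathbf 1=1$. The matrix $(c^TB^{a+b}\mathbf 1)_{a,b=0}^{n-1}$ is anti-triangular and nonsingular. Thus the rows $c^TB^a$, $a\leq n-2$, are independent, and their common kernel is spanned by $\mathbf 1$.

Let $\epsilon\in(0,1]$, to be fixed below. By continuity, there are a basis $c^1,\ldots,c^n$ of vectors close to $c$ and an open set $\mathcal B\ni B$ of Hurwitz matrices such that, for all $\tilde B\in\mathcal B$ and all $i$,
\begin{itemize}
\item $\|e^{-\tilde B}-e^{-B}\|<\epsilon$, and
\item the rows $(c^i)^T\tilde B^a$, $a\leq n-2$, are independent, and their common kernel is at distance less than $\epsilon$ from $\mathbf 1$.
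\end{itemize}
Let $R$ have rows $(c^i)^T$ and put $\mathcal U=R\mathcal BR^{-1}$.

Suppose $A=R\tilde BR^{-1}\in\mathcal U$, and express $V$, $\pi_i$, and $\phi$ in the coordinates $z=R^{-1}x$. Then $D\pi_i(0)$ has rows $(c^i)^T\tilde B^a$. Let $u_i(z)$ be the orthogonal projection of $\mathbf 1$ onto $\ker D\pi_i(z)$. Near the origin, $u_i$ is a smooth vector field whose flow preserves $\pi_i$, and
\begin{align}
\label{eq:approx}
|u_i(z)-\mathbf 1|\leq\epsilon,\qquad |\phi(-1,z)-e^{-B}z|\leq\epsilon|z|.
\end{align}

Let $V$ be a Lyapunov function of either type in (b), and put $\kappa=1$ for the maximum and $\kappa=n$ for the sum. Given a small $z_0\neq0$, define $s_0,\ldots,s_{n-1}\in\R$ by
\begin{align}
\label{eq:deadbeat}
z_0+\textstyle\sum_{j=0}^{n-1}s_je^{jB}\mathbf 1=0.
\end{align}
For $j=0,\ldots,n-1$, choose $i$ to maximize $V_i(\pi_i(z_j))$, follow $u_i$ from $z_j$ for time $s_j$ to reach $z_j'$, and set $z_{j+1}=\phi(-1,z_j')$. Then
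\begin{align}
\nonumber V(z_j)&\leq\kappa V_i(\pi_i(z_j))=\kappa V_i(\pi_i(z_j'))\\
&\leq\kappa V(z_j')\leq\kappa V(z_{j+1}).
\label{eq:chain}
\end{align}
By \eqref{eq:approx} and \eqref{eq:deadbeat}, all $s_j$, $z_j$, and $z_j'$ are $O(|z_0|)$, so the construction is valid for small $z_0$, and
\begin{align*}
z_{j+1}=e^{-B}(z_j+s_j\mathbf 1)+O(\epsilon|z_0|).
\end{align*}
The implied constants depend only on $n$. Without the error terms, \eqref{eq:deadbeat} would give $z_n=0$. Hence $|z_n|\leq\Gamma\epsilon|z_0|$ for some $\Gamma\geq1$ depending only on $n$. Fix $\epsilon=1/(2n^n\Gamma)$.

Repeating the construction $N$ times and using \eqref{eq:chain}, we obtain points $\xi_N$ with
\begin{align*}
|\xi_N|\leq(2n^n)^{-N}|z_0|,\qquad V(z_0)\leq\kappa^{nN}V(\xi_N).
\end{align*}
The last bound tends to zero, by continuity if $\kappa=1$ and by the growth condition if $\kappa=n$. This contradicts $V(z_0)>0$.
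\end{proof}

The saving in Theorem \ref{thm:lin} therefore relies on cancellation: for $A\in\mathcal U$ and $k\leq n-2$, some quadratic term must take negative values. With such terms, sums improve on order $n-1$ even without a genericity assumption.

\begin{prop}
\label{prop:worst}
If $n\geq3$, every stable linear system has a quadratic Lyapunov function that is sum-separable of order $n-2$.
\end{prop}

\begin{proof}
Let $k=n-2$ and suppose the claim fails. By Proposition \ref{prop:hess}, the subspace $\Ly_A(\Q_k(A,0))$ contains no negative definite matrix, so it is orthogonal to some nonzero $X\succeq0$. The form $Y=AX+XA^T\neq0$ then vanishes on every $K_i$.

If $K_i$ is $A^T$-invariant, then \eqref{eq:gram} gives $v^TXv=0$ on $K_i$. Hence $XK_i=0$, and so $YK_i=0$.

If $K_i$ is not invariant, then $\{(A^T)^ae_i\}_{a=0}^{n-1}$ is a basis and $K_i$ is a hyperplane. Any $v\neq0$ equals $p(A^T)e_i$ for a polynomial $p$ of degree at most $n-1$, and the sequence $(A^T)^av$ first leaves $K_i$ at $a=n-1-\deg p$. Consequently, $K_i$ contains no nonzero invariant subspace. Also, $K_i$ determines $e_i$ up to scale, as the vector whose sequence stays in $K_i$ longest.

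Since $Y\neq0$, some $K_i$, say $K_1=u^\perp$, is not invariant. A nonzero form that vanishes on $u^\perp$ is $Y=uv^T+vu^T$ with $v\neq0$, so $\ker Y\subseteq K_1$. An invariant $K_i$ would thus lie in $K_1$, which is impossible. Therefore $K_1,\ldots,K_n$ are distinct hyperplanes. But each equals $u^\perp$ or $v^\perp$, contradicting $n\geq3$.
\end{proof}

At order one, these results and Example \ref{ex:lanes} below determine the dimensions in which the agent separable functions of \cite{Coogan19} can do without monotonicity.

\begin{corollary}
Consider Lyapunov functions with terms $V_i(x_i,\dot x_i)$.
\begin{enumerate}
\item[(a)] Every stable linear system has a max-separable one if and only if $n=2$. The same is true with ``almost every.''
\item[(b)] Every stable linear system has a sum-separable one if and only if $n\leq3$.
\item[(c)] Almost every stable linear system has a sum-separable one if and only if $n\leq5$.
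\item[(d)] System \eqref{eq:sys} has a regular local one for almost every $(A,H)$ with $A$ Hurwitz if and only if $n\leq7$.
\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}
The first example shows that exceptional linear systems can need many more derivatives than generic ones.

\begin{example}[Two lanes with routing]
\label{ex:lanes}
Let $n=2r$ and consider two chains of $r$ compartments, with inflow diverted from one to the other in proportion to the total outflow:
\begin{align}
\label{eq:lanes}
\begin{aligned}
\dot p_1&=-p_1-\gamma(p_r+q_r),&\dot p_a&=-p_a+p_{a-1},\\
\dot q_1&=-q_1+\gamma(p_r+q_r),&\dot q_a&=-q_a+q_{a-1},
\end{aligned}
\end{align}
for $a=2,\ldots,r$ and $\gamma>0$. In the coordinates $z=(p+q,\,q/\gamma)$, the system is the single chain $\dot z_1=-z_1$, $\dot z_j=-z_j+z_{j-1}$. It is therefore stable for every $\gamma$.

Let $k=r-1$, and let $u$ and $v$ be the unit vectors along $p_1$ and $q_1$. For $a\leq k$, the vector $A^au$ has no $q$-component and $A^av$ has no $p$-component. Each $K_i$ is thus orthogonal to $u$ or to $v$, so $Y=-(uv^T+vu^T)$ is orthogonal to $\Q_k(A,0)$.

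In the $z$ coordinates, the system matrix does not depend on $\gamma$, while $u$ and $v$ become $e_1$ and $e_1+e_{r+1}/\gamma$. As $\gamma\to\infty$, the solution $X$ of \eqref{eq:gram} in these coordinates tends to twice the controllability Gramian of the chain with input vector $e_1$. Hence $X\succ0$ for large $\gamma$. By Proposition \ref{prop:obs}, \eqref{eq:lanes} then has no sum-separable local Lyapunov function of order less than $n/2$.

For odd $n$, append the equation $\dot x_n=-x_n$. A separable Lyapunov function would restrict to one for \eqref{eq:lanes} on $\{x_n=0\}$. Thus, in every dimension, some stable linear system requires order at least $\lfloor n/2\rfloor$.
\end{example}

\begin{example}[A nonlinearity that restores separability]
Take $r=2$, $k=1$, and $\gamma$ large in \eqref{eq:lanes}. From their states and rates, the four agents can form all quadratics in
\begin{align*}
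(p_1,p_2+q_2),\quad(p_1,p_2),\quad(q_1,p_2+q_2),\quad(q_1,q_2).
\end{align*}
These span all quadratic monomials except $p_1q_1$. Now replace the equation for $p_2$ by
\begin{align}
\dot p_2=-p_2+p_1+\epsilon p_1q_1,\qquad\epsilon\neq0.
\end{align}
Then $p_1q_1=(\dot p_2+p_2)/\epsilon-p_1/\epsilon$ is sum-separable of order one, and $\Q_1(A,H)=\Sym^4$. By Proposition \ref{prop:hess}, the nonlinear system has a regular local Lyapunov function of order one. Its linearization has no sum-separable Lyapunov function of that order, although it is exponentially stable.
\end{example}

The last example shows that Theorem \ref{thm:nonlin}(a) cannot be made global by assuming contraction.

\begin{example}[A contractive system with no finite order]
\label{ex:global}
Identify the plane with $\C$ and consider
\begin{align}
\dot\zeta=\big(-1+\mathrm i\,\alpha(\log|\zeta|)\big)\zeta.
\end{align}
Here $\alpha$ is smooth and real, vanishes on $(-\infty,0]$ and near every multiple of some $\ell>0$, satisfies $|\alpha'|\leq1$, and has integral $\pi/2$ over $[j\ell,(j+1)\ell]$ for each integer $j\geq0$. Such a function exists for large $\ell$. The symmetric part of the Jacobian has eigenvalues $-1\pm\alpha'/2$, so the system contracts the norm $|\zeta|$ at rate $1/2$.

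Let $\beta=e^\ell$, and define the agents' states by
\begin{align}
2\zeta=\beta^2(x_1+x_2)+\mathrm i\,(x_1-x_2).
\end{align}
Let $s=\beta^j$ for an integer $j\geq0$. In time $\ell$, the flow carries $\zeta=\pm\beta^2s$ to $\pm\mathrm i\beta s$. That is, it carries $x=\pm(s,s)$ to $\pm(\beta s,-\beta s)$. Near the four points $(\pm s,\pm s)$ we have $f(x)=-x$, so $\pi_i(x)=(x_i,-x_i,x_i,\ldots)$ at those points. A sum-separable $V$ of any order therefore satisfies
\begin{align*}
\sigma(s):=V(s,s)+V(-s,-s)=V(s,-s)+V(-s,s).
\end{align*}
If $V$ is nonincreasing along trajectories, then $\sigma(\beta s)\leq\sigma(s)$ for all such $s$, and $V$ is not radially unbounded. Replacing sums by maxima gives the same conclusion for max-separable $V$. The system thus has no separable global Lyapunov function of any order.

A $C^1$-small perturbation that is supported in $|\zeta|<1/2$ and vanishes at the origin preserves both contraction and this argument. Such systems therefore realize an open set of pairs $(A,H)$.
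\end{example}

\section{Discussion}
\label{sec:discussion}
For linear systems, the equality $\Q_k(A,0)=\Sym^n$ says that no quadric contains the subspaces $K_1,\ldots,K_n$. The number of quadrics containing a \emph{generic} arrangement of subspaces is determined in \cite{CCG}, and the case of projective lines goes back to \cite{HH}. When $k=1$, the $K_i$ are generic planes up to a change of basis, so Theorem \ref{thm:lin}(a) can also be deduced from those results. When $k\geq2$, all the $K_i$ are generated by one matrix and need not form a generic arrangement. Proposition \ref{prop:model} shows that they nevertheless impose the expected number of conditions. The appendix, like \cite{CCG}, studies the incidence between quadrics and the subspaces they contain, but it must also produce a real quadric for which $X\succ0$.

The finite-step results of \cite{GGLW,GW} apply to all exponentially stable discrete-time systems in the classes they consider, with a horizon long enough for a given norm to decrease. Such a horizon cannot be bounded in terms of $n$. The identity $\Q_k(A,0)=\Sym^n$ does not use stability, so it also applies to $x(t+1)=Ax(t)$. For generic Schur $A$, if $k\geq 1$ and $n\leq k^2+3k+1$, every quadratic Lyapunov function is a sum of quadratic forms in $x_i(t),\ldots,x_i(t+k)$, however slow the decay or large the overshoot.

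Three restrictions should be kept in mind. First, genericity refers to all matrices, and a prescribed sparsity pattern may lie in the exceptional set. Second, although the terms are evaluated by individual agents, their coefficients depend on the whole model, and we give no bound on their size. Third, Theorem \ref{thm:nonlin}(b) excludes only regular functions, whereas Theorem \ref{thm:lin}(b) and the statement on maxima in Theorem \ref{thm:max}(b) exclude all continuous ones.

\section{Conclusions}
\label{sec:conclusions}
We have determined how many time derivatives each agent must measure for a generic stable system to have a separable Lyapunov function. For sums, order $k\geq1$ covers linear systems of dimension up to $k^2+3k+1$ and, for regular local functions, nonlinear systems of dimension up to $k^2+5k+1$. For maxima, order $n-1$ is required. Each threshold is sharp, with failure on an open set beyond it.

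We have not determined the least order at which \emph{every} stable linear system has a sum-separable Lyapunov function. For $n\geq3$, Example \ref{ex:lanes} and Proposition \ref{prop:worst} place it between $\lfloor n/2\rfloor$ and $n-2$. Its exact value for $n\geq5$, and the generic order for a given interconnection graph, remain open.

\appendix
\section{Proof of Proposition \ref{prop:open}}
We use three standard facts.
\begin{enumerate}
\item[(F1)] A subset of $\C^N$ defined by polynomial equations, Boolean operations, and quantifiers is constructible (Chevalley's theorem, \cite[Ex.~II.3.19]{Hartshorne}). A constructible set of positive measure contains a nonempty Zariski open set.
\item[(F2)] If zero is a regular value of a smooth map $(p,c)\mapsto F(p,c)$, then it is a regular value of $F(p,\cdot)$ for almost every $p$ \cite[Ch.~2, \S3]{GP}.
\item[(F3)] A smooth complete intersection of positive dimension in complex projective space is connected \cite[Ex.~III.5.5]{Hartshorne}.
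\end{enumerate}

\begin{proof}
Call a frame $\mathbf w$ \emph{adapted} to $(A,Y)$ if $\F(A,\mathbf w)$ is linearly independent and orthogonal to $Y$. We construct a real adapted frame for a real pair $(A,Y)$ with $A$ Hurwitz and $X\succ0$, and then perturb it.

\emph{Step 1: generic complex pairs.} Consider the following conditions on $(A,Y)\in\C^{n\times n}\times\Sym^n_\C$:
\begin{enumerate}
\item[(G1)] $\Phi^1$ has surjective derivative at each of its nonzero zeros;
\item[(G2)] $\Phi^2$ is surjective;
\item[(G3)] an adapted frame exists.
\end{enumerate}
Each defines a constructible set that is invariant under \eqref{eq:action}. We show that each set has positive measure.

Condition (G2) holds near the pair given by Proposition \ref{prop:model}(b). So does (G3): by the implicit function theorem the zeros $w^i$ persist under small changes of $(A,Y)$, and linear independence is an open condition.

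For (G1), let $\mathcal O$ be an open neighborhood of $(\diag(1,\ldots,n),I)$ on which $v^TYv\neq0$ for every eigenvector $v$ of $A^T$. Let $(A,Y)\in\mathcal O$, $c\neq0$, and $\Phi^1(c)=0$. Then
\begin{align}
\label{eq:krylov}
c,\ A^Tc,\ \ldots,\ (A^T)^kc\quad\text{are linearly independent.}
\end{align}
Otherwise they would span a nonzero invariant subspace on which the form $Y$ vanishes, and this subspace would contain an eigenvector. By \eqref{eq:krylov}, the $M_{ab}(A,c)$ are independent, so the derivative of $\Phi^1$ with respect to $Y$ is surjective. By (F2), condition (G1) holds almost everywhere on $\mathcal O$.

Let $\mathcal G$ be the Zariski interior of the set where (G1)--(G3) all hold. It is nonempty by (F1), and it is invariant under \eqref{eq:action}.

For $(A,Y)\in\mathcal G$, condition (G1) shows that the $d$ quadrics $\Phi^1=0$ define a nonempty smooth complete intersection in $\mathbb P^{n-1}$. Its dimension is $n-1-d\geq d-1\geq2$, so it is connected by (F3). The punctured cone over it is connected as well, and $\ker\Phi^2$ is a linear space. Hence
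\begin{align}
Z=\{(c,Q): c\neq0,\ \Phi_{A,Y}(c,Q)=0\}
\end{align}
is a connected complex manifold. By (G1) and (G2), $\Phi_{A,Y}$ has surjective derivative at every point of $Z$.

\emph{Step 2: a real pair with $X\succ0$.} Let $\Lambda$ be the linear space of pairs $(A,Y)$ with
\begin{align*}
A_{jl}=0\ \text{ for } l>j+1,\qquad Y_{jl}=0\ \text{ for } j,l\leq k+1.
\end{align*}
On $\Lambda$, the row $e_1^TA^a$ is supported on the first $a+1$ coordinates, so $\Phi_{A,Y}(e_1,0)=0$.

We claim that $\Lambda$ meets $\mathcal G$. Take $(A,Y)\in\mathcal G\cap\mathcal O$ and $c\neq0$ with $\Phi^1(c)=0$. Build a basis by setting $v_1=c$ and $v_{j+1}=A^Tv_j$, except that, if $A^Tv_j$ lies in the span of $v_1,\ldots,v_j$, we take for $v_{j+1}$ any vector outside that span. The first $k+1$ basis vectors are those in \eqref{eq:krylov}. The matrix $R$ with rows $v_j^T$ then carries $(A,Y)$ into $\Lambda$, which proves the claim.

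Thus $\mathcal G\cap\Lambda$ is a nonempty Zariski open subset of $\Lambda$, and its real points are dense among the real points of $\Lambda$. Let $S$ have ones on the superdiagonal and zeros elsewhere. Since $n>k+1$, the pair $(S-I,-e_ne_n^T)$ lies in $\Lambda$. Its first entry is Hurwitz, and its solution $X$ of \eqref{eq:gram} is positive definite because $(S-I,e_n)$ is controllable. Both properties are open. We may therefore fix a real pair $(A,Y)\in\mathcal G\cap\Lambda$ with $A$ Hurwitz and $X\succ0$.

\emph{Step 3: a real adapted frame.} By (G3), the connected complex manifold $Z^n$ contains an adapted frame. Let $\delta(\mathbf w)$ be the product of $\det[c^1\cdots c^n]$ and a minor of size $nm$ of the coefficient matrix of $\F(A,\mathbf w)$ that is nonzero at this frame. Every point of $Z^n$ with $\delta\neq0$ is an adapted frame. By the identity theorem, $\delta$ does not vanish identically on any nonempty open subset of $Z^n$.

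The manifold $Z^n$ contains the real point with all $w^i=(e_1,0)$. Its $nm$ defining equations have real coefficients and surjective derivative there. Near that point, the implicit function theorem expresses $nm$ of the coordinates as holomorphic functions of the others, with real values at real arguments. A holomorphic function that vanishes at all real arguments near a real point vanishes near that point. Hence $\delta\neq0$ at some real point of $Z^n$, and this point is a real adapted frame.

\emph{Step 4: perturbation.} Apply \eqref{eq:action} with the real matrix whose rows are the $(c^i)^T$. The frame becomes $w^i=(e_i,H_i)$ for some real symmetric $H_i$, the matrix $A$ remains Hurwitz, and $X$ remains positive definite. Because $\F(A,\mathbf w)$ is linearly independent, the orthogonal projection of $\Sym^n$ onto $\F(A,\mathbf w)^\perp$ is continuous in $(A,H)$ near this point. For nearby $(\tilde A,\tilde H)$, let $\tilde Y$ be the projection of $Y$ and let $\tilde X$ solve $\tilde A\tilde X+\tilde X\tilde A^T=\tilde Y$. Then $\tilde A$ is Hurwitz and $\tilde X\succ0$ on a neighborhood of $(A,H)$. The list spans $\Q_k(\tilde A,0)$ if $h=0$ and $\Q_k(\tilde A,\tilde H)$ if $h=k$, so \eqref{eq:obs} holds as claimed.
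\end{proof}

\end{document}
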